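\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}
\newtheorem*{exa}{Example}

\begin{document}
\title[Averages of relaxed projections]{A short proof of Szwarc's theorem on averages of relaxed projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex feasibility, relaxed projections, repetitive control}
\subjclass[2020]{Primary 47J25; Secondary 90C25}

\begin{abstract}
A short, self-contained proof is given of R.~Szwarc's convergence theorem for weighted averages of relaxed projections under repetitive control. It uses one inequality and one convergent subsequence. A variant of the argument also yields his results on perturbation and on intermittent control.
\end{abstract}
\maketitle

\section{Introduction and preliminaries}

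A common point of finitely many closed convex sets in $\mathbb R^d$ can be sought by repeatedly averaging relaxed projections onto them. The standard survey of such methods is by Bauschke and Borwein \cite{BB}. Aharoni and Censor \cite{AC} proved convergence when the relaxation parameters stay away from $0$ and $2$ and each set receives infinite total weight; see \cite{CRZ} for later developments. Szwarc \cite[Theorem 2]{S}, extending a result of \cite{BB}, found a sufficient condition which lets the weights tend to $0$, the relaxation parameters tend to $2$, and the gaps between two uses of a set be unbounded.

His proof, the only one known to us, rests on a lower bound for the distances to the active sets which is uniform over starting points and over sequences of parameters \cite[Lemma 1]{S}. To obtain it he considers a sequence of auxiliary orbits, and shows in successive rounds that a limit of their starting points lies in more and more of the sets. The proof below needs no uniform bound, no auxiliary orbits and no induction. We use the divergence hypothesis at the outset, to select a cluster point of the given orbit. One triangle inequality then puts that point in all the sets at once.

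The tools are old. Stopping at the first operator which does not fix a cluster point is a device familiar from the work of Elsner, Koltracht and Neumann \cite{EKN} on products of paracontractions, and a similar stopping index occurs in each round of Szwarc's lemma. The inequality of Section 2 is Szwarc's \cite[Theorem 1]{S}; we derive it directly from the classical variance identity. The complete proof consists of Proposition 1 and the proof of Theorem 1. Section 4 is a supplement and is not needed for it.

Throughout, $C_1,\ldots,C_N$ are closed convex subsets of $\mathbb R^d$ whose intersection $C$ is nonempty. The projection $P_j$ onto $C_j$ satisfies the standard inequality
\begin{equation}\label{obtuse}
\langle x-P_j(x),\,P_j(x)-c\rangle\ge 0,\qquad x\in\mathbb R^d,\ c\in C_j.
\end{equation}
As in \cite{S}, let $\mathcal B$ be the set of $\beta=(\beta_1,\ldots,\beta_N)$ with nonnegative entries of sum at most $2$, and let
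$$Q_\beta(x)=x-\sum_{j=1}^N\beta_j\,(x-P_j(x)).$$
An index $i\in\{1,\ldots,N\}$ is \emph{active} if $\beta_i>0$. We put
$$\beta_0=2-\sum_{j=1}^N\beta_j,\qquad
\nu_i=\frac{2\beta_0\beta_i}{\beta_0+\beta_i}\quad(1\le i\le N),$$
with $\nu_i=0$ if $\beta_0=\beta_i=0$. Thus $\nu_i$ is the harmonic mean of $\beta_0$ and $\beta_i$.

Given a sequence $\beta^{(n)}\in\mathcal B$ and a point $x^{(0)}\in\mathbb R^d$, the algorithm is
$$x^{(n)}=Q_{\beta^{(n)}}(x^{(n-1)}),\qquad n\ge1.$$
We write $I^{(n)}$ for the set of indices active at step $n$, and $\beta_0^{(n)}$, $\nu_i^{(n)}$ for the numbers attached to $\beta^{(n)}$. By \emph{windows} we mean pairwise disjoint, nonempty, finite intervals $W_1,W_2,\ldots$ of positive integers.

\section{An auxiliary result}

\begin{pro}
Let $\beta\in\mathcal B$, and let $c\in C_j$ for every active index $j$. Then for all $x\in\mathbb R^d$ and $1\le i\le N$,
$$\|x-c\|^2-\|Q_\beta(x)-c\|^2\ge\nu_i\,d^2(x,C_i)\ge0.$$
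\end{pro}

\begin{proof}
The point $q=Q_\beta(x)$ is the mean of $z_0=x$ and the reflections $z_j=2P_j(x)-x$, with weights $\beta_0/2,\ldots,\beta_N/2$. For active $j$, the difference $\|x-c\|^2-\|z_j-c\|^2$ is four times the left side of \eqref{obtuse}, so it is nonnegative. Hence, by the variance identity,
$$\|x-c\|^2\ge\sum_{j=0}^N\frac{\beta_j}2\|z_j-c\|^2
=\|q-c\|^2+\sum_{j=0}^N\frac{\beta_j}2\|z_j-q\|^2.$$
This settles the case $\nu_i=0$. Otherwise keep only the terms $j=0,i$ of the last sum. The Cauchy--Schwarz and triangle inequalities give
\[
\frac{\beta_0}2\|z_0-q\|^2+\frac{\beta_i}2\|z_i-q\|^2
\ge\frac{\|z_0-z_i\|^2}{2/\beta_0+2/\beta_i}=\nu_i\,d^2(x,C_i).\qedhere
\]
\end{proof}

\section{Main result}

\begin{thm}[Szwarc]
Suppose that in each window $W_k$ each of the indices $1,\ldots,N$ is active at least once, and that the numbers
$$\nu^{(k)}=\min\{\nu_i^{(n)}\mid n\in W_k,\ i\in I^{(n)}\}$$
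satisfy $\sum_k\nu^{(k)}=\infty$. Then, for every $x^{(0)}\in\mathbb R^d$, the sequence $x^{(n)}$ converges to a point of $C$.
\end{thm}

\begin{rem}
For $W_k=(n_{k-1},n_k]$ this is \cite[Theorem 2]{S}. The statement there has an index slip: activity is required on $[n_{k-1},n_k)$, while the minimum is taken over $(n_{k-1},n_k]$. The two ranges have to agree, as the example below shows. Theorem 1 covers either choice.
\end{rem}

\begin{proof}
Fix $c\in C$. By Proposition 1 the numbers
$$\Delta_n=\|x^{(n-1)}-c\|^2-\|x^{(n)}-c\|^2$$
are nonnegative. So the orbit is bounded and $\sum_n\Delta_n<\infty$. Let $u^{(k)}=x^{(\min W_k-1)}$ be the point from which the steps of $W_k$ start, and let
$$r_k=\max\{d(x^{(n-1)},C_i)\mid n\in W_k,\ i\in I^{(n)}\}.$$
At a step $n\in W_k$ where this maximum is attained, Proposition 1 gives $\nu^{(k)}r_k^2\le\Delta_n$. Hence $\sum_k\nu^{(k)}r_k^2<\infty$, which forces $\liminf r_k=0$. Choose a subsequence along which $r_k\to0$ and $u^{(k)}$ converges to some point $y$.

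Suppose that $y\notin C$. Given $k$, let $n$ be the first step in $W_k$ having an active index $i$ with $y\notin C_i$. It exists because every index is active in $W_k$. The point $y$ lies in all the sets active at the earlier steps of $W_k$, so by Proposition 1 those steps do not increase the distance to $y$. Therefore
$$d(y,C_i)\le\|y-x^{(n-1)}\|+d(x^{(n-1)},C_i)\le\|y-u^{(k)}\|+r_k.$$
The left side is at least $\min\{d(y,C_j)\mid y\notin C_j\}$, a positive number independent of $k$. The right side tends to $0$ along the subsequence, a contradiction.

Thus $y\in C$. By Proposition 1 the sequence $\|x^{(n)}-y\|$ is nonincreasing. Its infimum is $0$, so $x^{(n)}\to y$.
\end{proof}

\begin{rem}
Both proofs apply to firmly nonexpansive maps $T_i$ with fixed point sets $C_i$ in place of the $P_i$. Such maps satisfy \eqref{obtuse}. One replaces $d(x,C_i)$ by $\|x-T_i(x)\|$, which is again a $1$-Lipschitz function vanishing exactly on $C_i$.
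\end{rem}

\begin{exa}
With the two mismatched ranges the statement would be false. Take $d=1$, $C_1=\{0\}$, $C_2=\mathbb R$ and $n_k=2k+1$. Let $\beta_2^{(n)}=1$ for all $n$. Let $\beta_1^{(n)}=2^{-n}$ if $n\equiv0,1\pmod4$, and $\beta_1^{(n)}=0$ otherwise. Both indices are active in each range $[n_{k-1},n_k)=\{2k-1,2k\}$, and the minimum over $(n_{k-1},n_k]=\{2k,2k+1\}$ equals $1$ for every odd $k$. Yet for $x^{(0)}=1$ the limit $\prod_n(1-\beta_1^{(n)})$ is positive, so it is not in $C$.
\end{exa}

\section{Perturbation and intermittent control}

In \cite[Sections 4 and 5]{S} very small active coefficients are handled by a separate perturbation theorem. They can also be handled by stopping a little later in the proof above, namely when the sets which miss $y$ have accumulated enough weight. This leads to a hypothesis on total weights, in the spirit of \cite{AC}. We now use two further facts. First,
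\begin{equation}\label{harm}
\min(\beta_0,\beta_i)\le\nu_i\le2\min(\beta_0,\beta_i).
\end{equation}
Second, $Q_\beta$ is nonexpansive, being a convex combination of the identity and the nonexpansive maps $2P_j-\mathrm{Id}$.

\begin{thm}
Suppose that the numbers
$$\gamma_k=\min\Big\{\min_{n\in W_k}\beta_0^{(n)},\ \min_{1\le i\le N}\sum_{n\in W_k}\beta_i^{(n)}\Big\}$$
satisfy $\sum_k\gamma_k=\infty$. Then, for every $x^{(0)}\in\mathbb R^d$, the sequence $x^{(n)}$ converges to a point of $C$.
\end{thm}

\begin{proof}
Discard the windows with $\gamma_k=0$, and define $\Delta_n$ and $u^{(k)}$ as before. The numbers $D_k=\sum_{n\in W_k}\Delta_n$ are summable. So there is a subsequence along which $D_k/\gamma_k\to0$ and $u^{(k)}$ converges to some $y$. As before, it suffices to show that $y\in C$.

Suppose that $F=\{i\mid y\notin C_i\}$ is nonempty. Put
$$\delta=\frac13\min_{i\in F}d(y,C_i),\qquad M=\sum_{i\in F}d(y,C_i),\qquad b_n=\max_{i\in F}\beta_i^{(n)},$$
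and $t=\delta/(2M)<1$. The nonexpansive map $Q_{\beta^{(n)}}$ moves $y$ by at most $Mb_n$, hence
\begin{equation}\label{drift}
\|x^{(n)}-y\|\le\|x^{(n-1)}-y\|+Mb_n.
\end{equation}
Take any $k$ with $\|u^{(k)}-y\|\le\delta$. Since $\sum_{n\in W_k}b_n\ge\gamma_k$, there is a shortest initial segment $V$ of $W_k$ with $\sum_{n\in V}b_n\ge t\gamma_k$. For $n\in V$, \eqref{drift} and $\gamma_k\le2$ give
$$\|x^{(n-1)}-y\|\le\delta+Mt\gamma_k\le2\delta,$$
so $d(x^{(n-1)},C_i)\ge\delta$ for all $i\in F$. By Proposition 1 and \eqref{harm},
$$D_k\ge\delta^2\sum_{n\in V}\min(\gamma_k,b_n)
\ge\delta^2\min\Big(\gamma_k,\sum_{n\in V}b_n\Big)\ge\delta^2t\gamma_k.$$
This contradicts the choice of the subsequence.
\end{proof}

With the ranges matched as in Section 3, part (a) below is \cite[Corollary 1]{S}, and part (b) for windows of equal length is \cite[Theorem 3]{S}.

\begin{cor}
Let $J^{(n)}\subset I^{(n)}$ satisfy $\bigcup_{n\in W_k}J^{(n)}=\{1,\ldots,N\}$ for every $k$. Let $p_k$ and $q_k$ be the minima of $\nu_i^{(n)}$ and of $\beta_i^{(n)}$, respectively, over $n\in W_k$ and $i\in J^{(n)}$. Then $x^{(n)}$ converges to a point of $C$ in each of the following cases:
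\begin{enumerate}
\item[(a)] $\sum_kp_k=\infty$ and $\sum_n\sum_{i\in I^{(n)}\setminus J^{(n)}}\beta_i^{(n)}<\infty$;
\item[(b)] $\sum_kq_k=\infty$ and $\beta_0^{(n)}\ge\varepsilon$ for some $\varepsilon>0$ and all $n$.
\end{enumerate}
\end{cor}

\begin{proof}
In case (a), \eqref{harm} shows that $\beta_0^{(n)}$ and $\beta_i^{(n)}$ are at least $p_k/2$ whenever $n\in W_k$ and $i\in J^{(n)}$. If $J^{(n)}$ is empty and $n$ is large, then $\beta_0^{(n)}\ge1$ by the summability assumption. Thus $\gamma_k\ge\min(1,p_k/2)$ for large $k$. In case (b), $\gamma_k\ge\min(\varepsilon,q_k)$. In both cases $\sum_k\gamma_k=\infty$, and Theorem 2 applies.
\end{proof}

\begin{exa}
The conditions on windows in Theorems 1 and 2 cannot be replaced by the requirement that $\sum_n\nu_i^{(n)}=\infty$ for each $i$. Let $e_1,e_2,e_3$ be unit vectors in $\mathbb R^2$ with sum zero, and let $C_i=\mathbb Re_i$. The reflection $R_i=2P_i-\mathrm{Id}$ interchanges the two vectors $e_j$ with $j\ne i$. Start at $e_1$ and apply $P_1,R_3,P_2,R_1,P_3,R_2$ periodically. Each use of $P_i$ has $\nu_i=1$, but the orbit visits each of $e_1,e_2,e_3$ infinitely often.
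\end{exa}

\end{document}
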